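# Learning recurrent networks with unbounded memory in polynomial time: A chaining approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that stable recurrent networks with analytic activations can be learned agnostically in polynomial time from input-output data, under any distribution. The hidden state is never observed. Its dimension is arbitrary, and so are the decay rates and frequencies of its coordinates. For fixed regularity and stability constants, excess risk $\varepsilon$ is reached with $\mathrm{poly}(1/\varepsilon)$ labeled sequences, whatever their length. The proof expands the network into iterated one-pole filters, and compresses this continuum of features into a small dictionary adapted to the inputs. If pure delays are allowed as well, the problem becomes as hard as learning sparse parities with noise.

## 1 Introduction

Recurrent models store the past in coordinates that decay slowly and may oscillate. This is the design of leaky and gated recurrent neural networks (RNN), and of deep state-space models (Gu et al., 2022; Orvieto et al., 2023). For *linear* systems, slow decay is no obstacle to learning. Spectral filtering competes in polynomial time with systems of any hidden dimension and any memory length (Hazan et al., 2017, 2018).

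Whether this remains possible for *nonlinear* recurrent networks has, to our knowledge, been open. There are two difficulties. Unrolling the network produces a depth that grows with the memory, whereas the known polynomial approximations deteriorate with each layer. Moreover, even a polynomial of degree $\log(1/\varepsilon)$ in $T$ past inputs has $T^{\Theta(\log(1/\varepsilon))}$ coefficients.

**Contributions.** We answer the question positively for networks with analytic activations and bounded sensitivity to disturbances. This class contains tanh RNN and gated RNN with feedback gain below one, and normalized state-space stacks of fixed depth.

- For every input distribution, a single dictionary of $\mathrm{poly}(1/\varepsilon)$ features approximates all networks of the class (Theorem 1).
- The dictionary can be computed from unlabeled data, which gives an agnostic learner running in polynomial time (Theorem 2).
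- On a single input sequence known in advance, with adversarial labels, the regret is $O(T^{1-c})$ (Theorem 3).

None of these bounds depends on the number of units or on the memory length.

**Related works.** Efficient algorithms for nonlinear dynamics usually observe the state (Oymak, 2019; Foster et al., 2020). With a hidden state, Sedghi and Anandkumar (2016) use a known input density, and Allen-Zhu and Li (2019) learn targets that are additive over the input tokens. Dogariu et al. (2025) apply spectral filtering to nonlinear systems, with rates governed by the conditioning of a high-dimensional linear observer. Miller and Hardt (2019) reduce stable RNN to feedforward networks whose depth is proportional to the memory.

For feedforward networks, distribution-free algorithms rest on kernels (Shalev-Shwartz et al., 2011; Zhang et al., 2016). Goel and Klivans (2019) treat two nonlinear layers in polynomial time when the model is well specified. The published agnostic bounds for deeper sigmoid networks are quasi-polynomial in $1/\varepsilon$, even at fixed depth (Goel et al., 2017; Chandrasekaran et al., 2025). Goel and Klivans (2017) reach polynomial time by assuming eigenvalue decay. We prove the low-dimensional structure that we need.

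Our proof borrows several ideas. Expansions of nonlinear systems in iterated integrals or Volterra series are classical (Fliess, 1981; Boyd and Chua, 1985). Fermanian et al. (2021) use such an expansion to embed RNN with small weights in a Hilbert space of tensors, and Muça Cirone et al. (2024) use it to study selective state-space models. We sum the expansion outside its disc of convergence by a change of variable, as in Barvinok (2016) and Wild and Alhambra (2023). Proposition 2 is a damped form of the quasi-shuffle identity (Diehl et al., 2020). One-pole filters serve as atoms for linear identification in Shah et al. (2012), and chaining is taken from Dudley (1967). The main new step is to iterate chaining along a composition of filters.

**Mathematical context.** An input is a sequence $x=(x_1,\dots,x_T)$ in the Euclidean unit ball of $\mathbb R^d$, and $\mathscr X$ is the set of inputs. It comes with labels $z=(z_1,\dots,z_T)$, and the law of $(x,z)$ is arbitrary. The loss $\ell$ is convex and $1$-Lipschitz in its first argument, with $\mathbb E|\ell(0,z_t)|<\infty$. The risk of $f:\mathscr X\to\mathbb R^T$ is
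$$\mathscr R(f)=\mathbb E\,\frac1T\sum_{t=1}^T\ell\big(f(x)_t,z_t\big).$$

A *signal* is a map $u:\mathscr X\to H^T$, where $H$ is a finite-dimensional complex Hilbert space. For a probability measure $P$ on $\mathscr X$, we set
$$\|u\|_P^2=\mathbb E_{x\sim P}\,\frac1T\sum_{t=1}^T\|u(x)_t\|^2,\qquad \|u\|_\infty=\sup_{x,t}\|u(x)_t\|.$$
Running times count arithmetic operations, square roots, comparisons, and evaluations of a subgradient of $\ell$.

**Recurrent neural networks.** A network has $N$ units, each with $r$ arguments. Its state $h_t\in\mathbb C^N$ starts at $h_1=0$. For $1\le i\le N$ and $1\le j\le r$,
$$
\begin{aligned}
a_{t,ij}&=\operatorname{Re}(U_{ij}^\top h_t)+W_{ij}^\top y_t+V_{ij}^\top x_t,\\
y_{t,i}&=\varphi_i(a_{t,i1},\dots,a_{t,ir}),\\
h_{t+1,i}&=\lambda_i h_{t,i}+(1-|\lambda_i|)\,y_{t,i}.
\end{aligned}\tag{1}
$$
The output is $f(x)_t=y_{t,N}$. Here $U_{ij}\in\mathbb C^N$, $W_{ij}\in\mathbb R^N$, and $V_{ij}\in\mathbb R^d$. The vector $W_{ij}$ is supported on the units of index less than $i$, so the recursion is explicit. We normalize the weights by
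$$\|U_{ij}\|_1+\|W_{ij}\|_1+\|V_{ij}\|_2\le1 .$$
Larger weights and biases are absorbed in the activations $\varphi_i$, which are unknown and may differ between units.

The *poles* $\lambda_i$ are arbitrary points of the closed unit disc. Unit $i$ remembers about $1/(1-|\lambda_i|)$ steps, and we place no bound on this number.

**Overview.** Section 2 states the assumptions and builds the dictionary. Section 3 gives the learning guarantees and the hardness result, and Section 4 discusses their limits. The proofs are in the supplementary material.

## 2 A small dictionary for all stable networks

**Roadmap.** We first show that the output is holomorphic in a parameter that scales the weights (Proposition 1). Its Taylor coefficients are combinations of iterated filters, because these are closed under products (Proposition 2). Logarithmically many iterations then suffice (Proposition 3). Finally, a covering bound for one filter (Proposition 4) is propagated through all the iterations (Proposition 5), which leads to Theorem 1.

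### 2.1 From stability to analyticity

Fix $\eta\in(0,1]$ and $\Gamma\ge1$. The first assumption concerns the activations.

> $(A_1)$ Each $\varphi_i$ maps $[-1,1]^r$ into $[-1,1]$. It extends holomorphically, with modulus at most $2$, to the points of $\mathbb C^r$ at sup-distance less than $\eta$ from this cube.

All quantities in (1) then have modulus at most one. Stacking all times and units, we write (1) as $a=L\varphi(a)+b$. Here $b_{t,ij}=V_{ij}^\top x_t$, and $L$ is the real matrix that maps $y$ to the first two terms of $a$. Multiplying all weights by $s$ gives the system
$$a(s)=s\big(L\varphi(a(s))+b\big),\tag{2}$$
whose output is denoted by $f_s$. The second assumption is stability.

> $(A_2)$ For all $x\in\mathscr X$ and $s\in[0,1]$, $\ \big\|\big(I-sL\,D\varphi(a(s))\big)^{-1}\big\|_{\infty\to\infty}\le\Gamma$.

This matrix is the derivative of $a(s)$ with respect to an additive disturbance in (2). Thus $(A_2)$ says that small persistent disturbances are amplified by at most $\Gamma$, also when the weights are scaled down.

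Let $\mathscr N$ be the set of outputs of all networks satisfying $(A_1)$ and $(A_2)$, for any $N$ and any poles. The constants $c_1,c_2,\dots$ below depend only on $(r,\eta,\Gamma)$. The following examples are checked in Appendix A.1.

**Example 1 (tanh RNN).** Let $y_t=\tanh(\operatorname{Re}(Uh_t)+Vx_t+b_0)$, with arbitrary poles and biases, followed by a linear readout of $\ell_1$ norm at most one. Suppose that the rows of $U$ have $\ell_1$ norm at most $\kappa<1$, and those of $V$ Euclidean norm at most $\beta$. Then $(r,\eta,\Gamma)$ depend only on $(\kappa,\beta)$.

**Example 2 (gated RNN).** Let $h_{t+1,i}=h_{t,i}+\Delta_i\,g_{t,i}(n_{t,i}-h_{t,i})$, where $n_t$ is the tanh layer of Example 1 and the steps $\Delta_i\in(0,1]$ are arbitrary. The gate is $g_{t,i}=\mathrm{sigmoid}(v_i^\top x_t+b_i')$, with $\|v_i\|,|b_i'|\le\beta$. Again, $(r,\eta,\Gamma)$ depend only on $(\kappa,\beta)$.

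**Example 3 (state-space stacks).** Suppose that $(A_1)$ holds and that the units form $D$ layers, each reading only the input and the earlier layers. Then $(A_2)$ holds with $\Gamma=\sum_{p<D}(2/\eta)^p$. No gain has to be small.

**Proposition 1.** *Assume $(A_1)$ and $(A_2)$, and let $\delta=\eta^2/(64\Gamma^2)$. For all $x$ and $t$, the map $s\mapsto f_s(x)_t$ extends holomorphically to $\Omega=\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<\delta\}$, where its modulus is at most $2$.*

### 2.2 Iterated filters

For $|\lambda|\le1$, the one-pole filter $F_\lambda$ acts on signals by
$$(F_\lambda u)_t=(1-|\lambda|)\sum_{t'=1}^{t-1}\lambda^{t-1-t'}u_{t'}.$$
Thus $h_{\cdot,i}=F_{\lambda_i}y_{\cdot,i}$, and $F_1=0$. The convolution kernel has $\ell_1$ norm at most one, so $F_\lambda$ increases neither $\|\cdot\|_\infty$ nor $\|\cdot\|_P$.

**Definition 1.** A *word of length $k$* is a scalar signal obtained from the constant $1$ by $k$ successive operations. Each operation is either a filter $F_\lambda$, or the multiplication by $v^\top x_t$ for some $v\in\mathbb R^d$ with $\|v\|\le1$. We let $\mathscr C_k$ be the set of finite sums $\sum_p\gamma_pg_p$, where the $g_p$ are words of length at most $k$, $\gamma_p\in\mathbb C$, and $\sum_p|\gamma_p|\le1$.

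A word is a chain of *linear* operations and never multiplies two filtered signals. Such products can nevertheless be rewritten as words at no cost.

**Proposition 2.** *If $g\in\mathscr C_k$ and $g'\in\mathscr C_{k'}$, then $gg'\in\mathscr C_{k+k'}$.*

It follows that the Taylor coefficients of $f_s$ at $s=0$ are combinations of words. The series may diverge at $s=1$, but Proposition 1 allows us to resum it.

**Proposition 3.** *For every $\varepsilon\in(0,1/2]$ there is an integer $1\le k\le c_1\log(1/\varepsilon)$ with the following property. For every $f\in\mathscr N$, some $g\in\mathscr C_k$ satisfies*
$$\|f-Bg\|_\infty\le\varepsilon/2,\qquad\text{where } B=4(8r/\eta)^k .$$

### 2.3 From iterated filters to a dictionary

Words still form a continuum, and putting their poles on a grid leaves $T^{\Theta(k)}$ choices. However, a *given* signal can distinguish only a few filters.

**Proposition 4.** *There is an absolute constant $C_0\ge1$ such that the following holds for every $P$, every signal $u$, every $\sigma>0$ with $\|u\|_P\le\sigma$, and every $\tau\in(0,1]$. A set of poles whose distinct elements satisfy $\|(F_\lambda-F_\mu)u\|_P>\tau\sigma$ has at most $C_0\tau^{-24}$ elements.*

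Using this bound at full accuracy for each of the $k$ filters would give $\varepsilon^{-\Theta(k)}$ features, which is not polynomial. We instead split each filter into increments of decreasing size. A small increment needs little accuracy from the filters that follow it, so one accuracy budget can be shared by the whole word.

**The dictionary.** Fix $P$ and integers $k,J\ge1$. Let $\Lambda$ be a $2^{-J}T^{-2}$-net of the closed unit disc that contains $1$ and has $O(4^JT^4)$ points. We build a tree of depth $k$. Its nodes are pairs $(u,j)$, where $u$ is a signal with values in a tensor power of $\mathbb C^d$ and $0\le j\le J$. The root is $(1,0)$. A node $(u,j)$ of depth less than $k$ has two kinds of children.

1. The first child is $(u\otimes x,j)$, where $(u\otimes x)_t=u_t\otimes x_t$.
2. Equip $\Lambda$ with the pseudometric $\|(F_\lambda-F_\mu)u\|_P$. For $1\le q\le J-j$, choose greedily a maximal subset of $\Lambda$ with pairwise distances larger than $2^{-j-q}$. Let $\pi_q(\lambda)$ be a point of this subset nearest to $\lambda$, and set $\pi_0(\lambda)=1$. Each distinct pair $(\pi_q(\lambda),\pi_{q-1}(\lambda))$, $\lambda\in\Lambda$, gives one child
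$$\Big(\tfrac13\big(F_{\pi_q(\lambda)}-F_{\pi_{q-1}(\lambda)}\big)u,\ j+q\Big).$$

The signals $(F_\lambda-F_{\pi_{J-j}(\lambda)})u$, for $\lambda\in\Lambda$, are called the *remainders* of the node. The dictionary $\mathscr D$ is the set of all nodes. The feature map $\Phi=(u)_{(u,j)\in\mathscr D}$ takes its values in the direct sum of the corresponding tensor spaces.

**Proposition 5.** *Let $S=12^k(5/4)^J$.*

*(i) We have $|\mathscr D|\le 2^{k+1}C_0^{2k}2^{49J}$ and $\|\Phi\|_\infty^2\le|\mathscr D|$. Every remainder $e$ satisfies $\|e\|_P\le2^{-J}$.*

*(ii) Let $P'$ be a probability measure such that $\|e\|_{P'}\le2\cdot2^{-J}$ for every remainder $e$. Then, for every $g\in\mathscr C_k$, there is a vector $\alpha$ with $\|\alpha\|\le S$ and $\|g-\langle\Phi,\alpha\rangle\|_{P'}\le3S\,2^{-J}$.*

The rewriting of Proposition 2 is essential here. Along a word, the relative sizes of successive increments multiply. For a product of two signals this would fail, since both could be large at the same rare times.

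**Putting everything together.** Write $f_\alpha=\operatorname{Re}\langle\Phi,\alpha\rangle$. We take both $k$ and $J$ of order $\log(1/\varepsilon)$.

**Theorem 1.** *Let $\varepsilon\in(0,1/2]$. There are $k$ and $J$, depending only on $(\varepsilon,r,\eta,\Gamma)$, such that the following holds for every $P$. The dictionary has at most $\varepsilon^{-c_2}$ nodes, and*
$$\text{for every } f\in\mathscr N \text{ there is } \alpha \text{ with } \|\alpha\|\le\varepsilon^{-c_2} \text{ and } \|f-f_\alpha\|_P\le\varepsilon.\tag{3}$$
*Suppose instead that the dictionary is built from the empirical measure of $n\ge\varepsilon^{-c_2}\log(2T)$ independent draws from $P$. Then the size bound still holds, and (3) holds for $P$ with probability at least $1-\varepsilon$.*

The map $\Phi$ is causal. By storing two filter outputs per node, it is computed by one linear recurrence whose coefficients depend on $x_t$. For fixed $d$, Theorem 1 is therefore also a model reduction result: a single selective state-space layer with $\mathrm{poly}(1/\varepsilon)$ states approximates every network of $\mathscr N$, and only its readout depends on the network.

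## 3 Learning and hardness

### 3.1 Learning guarantees

**Learning procedure.** We build the dictionary from unlabeled inputs. We then run projected gradient descent on $\alpha$, with one fresh labeled sequence per step, and return the average iterate.

The tensors are never formed. As for signature kernels (Király and Oberhauser, 2019), it suffices to propagate the $T\times T$ matrices
$$K_u(x,x')=\big(\langle u(x)_t,u(x')_{t'}\rangle\big)_{t,t'}.$$
At the root all entries equal one. For any $T\times T$ matrix $M$ acting on time,
$$K_{u\otimes x}=K_u\odot\big(x_t^\top x'_{t'}\big)_{t,t'},\qquad K_{Mu}=MK_uM^*,\tag{4}$$
where $\odot$ is the entrywise product.

**Independent sequences.** Our main result is the following.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$. For every law of $(x,z)$, the procedure uses at most $\varepsilon^{-c_3}\log(2T)$ unlabeled and $\varepsilon^{-c_3}$ labeled sequences, and returns a causal predictor $\widehat f$ such that*
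$$\mathbb E\,\mathscr R(\widehat f)\le\inf_{f\in\mathscr N}\mathscr R(f)+\varepsilon .$$
*Training and prediction take time $d\,(2T)^{O(1)}\varepsilon^{-c_3}$, where the exponent of $T$ is absolute.*

A single label at the end of the sequence is also covered. Let the loss vanish on a dummy label used at all times $t<T$, and replace $\varepsilon$ by $\varepsilon/T$. The cost remains polynomial in $d$, $T$, and $1/\varepsilon$.

**A single trajectory.** No randomness is needed if the inputs are available beforehand, as in open-loop identification. The learner is given $x$. At each time $t$ it predicts $p_t$ and then sees $z_t$, which an adversary may choose.

**Theorem 3.** *A deterministic algorithm, running in time polynomial in $d$ and $T$, guarantees for all $x$ and $z$ that*
$$\sum_{t=1}^T\ell(p_t,z_t)-\inf_{f\in\mathscr N}\sum_{t=1}^T\ell\big(f(x)_t,z_t\big)\le4^{c_2+1}\,T^{1-1/(4c_2+2)} .$$

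The competing network may have a memory as long as the trajectory itself.

### 3.2 Delays are hard

Bounded weights and stability do not explain Theorem 2 by themselves. Call *delay network* a network (1) in which some states are replaced by $h_{t,i}=y_{t-D_i,i}$, with arbitrary integers $D_i\ge1$ and $y_t=0$ for $t\le0$. A delay is also a filter of $\ell_1$ norm one, but Proposition 4 fails for delays.

**Proposition 6.** *Suppose that delay networks with $d=1$ and $(r,\eta,\Gamma)=(2,1,6)$ can be learned to expected excess risk $\varepsilon$ in time $\mathrm{poly}(T,1/\varepsilon)$, including prediction. Then parities of $\lfloor\log_2T\rfloor$ among $T-1$ uniform bits can be recovered in time $\mathrm{poly}(T)$ under label noise of rate $1/10$.*

The best known algorithms for this parity problem take time $T^{\Omega(\log T)}$. We refer to Feldman et al. (2009) for its links with learning juntas and DNF formulas.

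## 4 Discussion and conclusion

**Size of the exponent.** The proof gives $c_2,c_3\le\exp(O(\Gamma^2/\eta^2))\log(2r)$. The exponential comes from the resummation in Proposition 3. The algorithm is thus polynomial for fixed $(r,\eta,\Gamma)$, and we do not claim that it is practical.

**Scope of the model.** Assumption $(A_1)$ excludes the ReLU. The factor $1-|\lambda_i|$ in (1) keeps the state bounded on every bounded input. The larger factor $(1-|\lambda_i|^2)^{1/2}$ of Orvieto et al. (2023) is not covered. The learner is improper and does not recover the weights.

**Inputs revealed online.** Theorem 3 needs the inputs in advance, because the dictionary is adapted to them. We do not know whether regret $O(T^{1-c})$ is achievable in polynomial time when an adversary also reveals the inputs one at a time.

**Conclusion.** For stable analytic networks, neither the hidden dimension nor the memory length is a computational obstacle to learning. On any input distribution, all such networks lie close to the span of polynomially many iterated filters, and these can be found without labels.

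---

# Supplementary material

## A Mathematical details

### A.1 Checking the assumptions

In this subsection and in B.1, $\|\cdot\|$ is the sup norm. The matrix $L$ is given by
$$(Ly)_{t,ij}=\sum_{i'=1}^N\Big(\tfrac12U_{iji'}F_{\lambda_{i'}}y_{\cdot,i'}+\tfrac12\overline{U_{iji'}}\,F_{\bar\lambda_{i'}}y_{\cdot,i'}+W_{iji'}\,y_{\cdot,i'}\Big)_t .\tag{5}$$
Its row $(t,ij)$ has $\ell_1$ norm at most $\|U_{ij}\|_1+\|W_{ij}\|_1\le1$. Under $(A_1)$, Cauchy's estimate along a vector of signs gives $\sum_j|\partial_j\varphi_i|\le2/\eta$ on the cube. Call an argument $(i,j)$ *internal* if $(U_{ij},W_{ij})\ne0$.

**Lemma 1.** *Assume $(A_1)$. Suppose that, for every unit $i$ that is read by some unit, the sum of $|\partial_j\varphi_i|$ over its internal arguments is at most $\kappa<1$ on the cube. Then $(A_2)$ holds with $\Gamma=(1+2/\eta)/(1-\kappa)$. The same is true for delay networks.*

*Proof.* Let $\xi=e+sL\,D\varphi\,\xi$. On the arguments that are not internal, $\xi=e$. Hence
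$$\|\xi\|\le\|e\|+\kappa\|\xi\|+(2/\eta)\|e\|.\qquad\square$$

In Example 1, take $\varphi_i(a)=\tanh(\kappa a_1+\beta a_2+b_{0,i})$, where only $a_1$ is internal. The readout is an additional linear unit that no unit reads. Since $|\tanh|\le1$ on the strip $|\operatorname{Im}|\le\pi/4$, assumption $(A_1)$ holds with $\eta=\pi/(4+4\beta)$. Lemma 1 gives $(A_2)$.

In Example 2, take $\lambda_i=1-\Delta_i$ and
$$\varphi_i(a)=(1-g)\,a_3+g\tanh(\kappa a_1+\beta a_2+b_{0,i}),\qquad g=\mathrm{sigmoid}(\beta a_4+b_i'),$$
where $a_3=h_{t,i}$ and $a_4$ reads the input. These functions map the cube into $[-1,1]$ and are uniformly bounded on a complex neighborhood that depends only on $\beta$. By Cauchy's estimate, $(A_1)$ holds on a smaller neighborhood. The internal derivatives have total modulus at most
$$1-g+g\kappa\le1-(1-\kappa)\,\mathrm{sigmoid}(-2\beta),$$
so Lemma 1 applies.

In Example 3, the $D$th power of the matrix $sL\,D\varphi$ vanishes, and the norm of this matrix is at most $2/\eta$. The Neumann series gives the stated value of $\Gamma$.

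### A.2 Three standard results

**Covering numbers** (van der Vaart and Wellner, 1996, Section 2.6, in particular Theorem 2.6.7). The sets $\{g>0\}$, for $g$ in a $V$-dimensional space of real functions, have VC dimension at most $V$. Consider a class of measurable functions bounded by one whose subgraphs have VC dimension at most $V$. For every probability measure $Q$ and $\tau\in(0,1)$, it is covered by $K_V\tau^{-2V}$ balls of radius $\tau$ in $L^2(Q)$, where $K_V$ depends only on $V$.

**Gradient descent** (Zinkevich, 2003). Consider $m$ convex $G$-Lipschitz functions on a real Hilbert space. Projected online gradient descent on the ball of radius $R$, started at $0$ with step $R/(G\sqrt m)$, has regret at most $RG\sqrt m$. If the functions are i.i.d., Jensen's inequality shows that the average iterate has expected excess risk at most $RG/\sqrt m$ over this ball.

**Large Fourier coefficients** (Kushilevitz and Mansour, 1993). Given query access to $p:\{-1,1\}^n\to[-1,1]$, one can list, with high probability and in time $\mathrm{poly}(n,1/\tau)$, a set containing all parities whose correlation with $p$ is at least $\tau$.

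## B Proofs

### B.1 Proof of Proposition 1

Fix $x$ and $s_0\in[0,1]$. Let $a^0=a(s_0)$, which is real and satisfies $\|a^0\|\le1$. Put $\rho=\eta^2/(16\Gamma)$, so that $\delta=\rho/(4\Gamma)$. Writing $a=a^0+\xi$ and subtracting the equation at $s_0$, we see that (2) is equivalent to $\xi=\Psi_s(\xi)$, where
$$\Psi_s(\xi)=\big(I-s_0L\,D\varphi(a^0)\big)^{-1}\Big[(s-s_0)\big(L\varphi(a^0+\xi)+b\big)+s_0L\,E(\xi)\Big]$$
and $E(\xi)=\varphi(a^0+\xi)-\varphi(a^0)-D\varphi(a^0)\xi$.

Let $\xi$ be complex with $\|\xi\|\le\rho$, and let $|s-s_0|<\delta$. Cauchy's estimates for $\zeta\mapsto\varphi(a^0+\zeta\xi/\rho)$ on the disc $|\zeta|<\eta$ give
$$\|E(\xi)\|\le2\sum_{m\ge2}(\rho/\eta)^m\le4\rho^2/\eta^2 .$$
The normalization of the weights gives $\|L\varphi(a^0+\xi)+b\|\le2$. A real matrix has the same $\infty\to\infty$ norm over $\mathbb R$ and over $\mathbb C$. Therefore, by $(A_2)$,
$$\|\Psi_s(\xi)\|\le\Gamma\big(2\delta+4\rho^2/\eta^2\big)=\tfrac34\rho .\tag{6}$$

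Group the coordinates into blocks $(t,i)$, in lexicographic order. The matrix $L$ is strictly block lower triangular, and $\varphi$ acts block by block. Hence each block of $\Psi_s(\xi)$ depends only on the earlier blocks of $\xi$. For the same reason, the equivalence between (2) and $\xi=\Psi_s(\xi)$ holds on every initial set of blocks.

We show by induction that each block of $a(s)$ is well defined and holomorphic for $|s-s_0|<\delta$, and lies within $\rho$ of $a^0$. Suppose this is true for the blocks before a given one. That block is then defined by (2) and is holomorphic. Its deviation from $a^0$ is the corresponding block of $\Psi_s(\xi')$, where $\xi'$ equals $a(s)-a^0$ on the earlier blocks and vanishes elsewhere. By (6), this deviation is at most $\rho$.

The discs $|s-s_0|<\delta$ cover $\Omega$. The extensions agree on overlaps, since they are given by the same explicit recursion. The bound on $f_s$ follows from $(A_1)$. $\square$

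### B.2 Proof of Proposition 2

By bilinearity, it suffices to treat two words of lengths $k$ and $k'$. We argue by induction on $k+k'$. The claim is clear if one word is the constant $1$. If the last operation of one word is a multiplication by $v^\top x_t$, we factor it out and use the induction hypothesis.

Otherwise $g=F_\lambda p$ and $g'=F_\mu p'$, for shorter words $p$ and $p'$. We may assume $|\lambda|,|\mu|<1$, since the product vanishes otherwise. Multiplying the two recursions gives $(gg')_1=0$ and
$$(gg')_{t+1}=\lambda\mu\,(gg')_t+\lambda(1-|\mu|)\,g_tp'_t+\mu(1-|\lambda|)\,p_tg'_t+(1-|\lambda|)(1-|\mu|)\,p_tp'_t .$$
The moduli of the last three coefficients add up to exactly $1-|\lambda\mu|$. By induction, $gp'$, $pg'$, and $pp'$ belong to $\mathscr C_{k+k'-1}$. Hence $gg'=F_{\lambda\mu}w$ for some $w\in\mathscr C_{k+k'-1}$. $\square$

### B.3 Proof of Proposition 3

**Taylor coefficients.** Let $a^{(m)}$ and $y^{(m)}$ be the coefficients of $s^m$ in $a(s)$ and $\varphi(a(s))$ at $s=0$. Their coordinates are regarded as signals. Define power series with nonnegative coefficients by
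$$A(s)=sY(s),\qquad Y(s)=2\sum_{p\ge0}\big(rA(s)/\eta\big)^p .$$
We claim that $a^{(m)}_{ij}\in A_m\mathscr C_m$ and $y^{(m)}_i\in Y_m\mathscr C_m$. For $m=0$, we have $a^{(0)}=0$, $y_i^{(0)}=\varphi_i(0)$, and $Y_0=2$.

Let $m\ge1$. By (2), $a^{(m)}=Ly^{(m-1)}+\mathbf 1_{m=1}\,b$. Formula (5) and the normalization of the weights give $a^{(m)}_{ij}\in Y_{m-1}\mathscr C_m=A_m\mathscr C_m$.

Next, the Taylor series of $\varphi_i$ at $0$ has at most $r^p$ monomials of degree $p$, with coefficients of modulus at most $2\eta^{-p}$. The coefficient of $s^m$ in such a monomial is a sum of products of coordinates of $a^{(m_1)},\dots,a^{(m_p)}$, over $m_1+\dots+m_p=m$. By Proposition 2, each product lies in $A_{m_1}\cdots A_{m_p}\mathscr C_m$. Summing proves the claim.

Since $Y=2+(rs/\eta)Y^2$, the coefficient $Y_m$ equals $2(2r/\eta)^m$ times the $m$th Catalan number. Thus the coefficients $f^{(m)}=y_N^{(m)}$ of $f_s$ satisfy
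$$f^{(m)}\in2(8r/\eta)^m\,\mathscr C_m .\tag{7}$$

**Resummation.** Let $\nu=\delta/2$ and
$$\psi(\zeta)=-\nu\log(1-\zeta),\qquad\zeta_0=1-e^{-1/\nu},\qquad\zeta_1=1-e^{-1-1/\nu}.$$
Then $\psi(0)=0$ and $\psi(\zeta_0)=1$. For $|\zeta|\le\zeta_1$, we have
$$-\nu\log2\le\operatorname{Re}\psi(\zeta)\le1+\nu,\qquad|\operatorname{Im}\psi(\zeta)|\le\nu\pi/2 .$$
Since $(1+\pi^2/4)^{1/2}<2$, it follows that $\psi(\zeta)\in\Omega$.

Fix $x$ and $t$. By Proposition 1, the $n$th Taylor coefficient of $\zeta\mapsto f_{\psi(\zeta)}(x)_t$ has modulus at most $2\zeta_1^{-n}$. Let $\theta=\zeta_0/\zeta_1$. The Taylor polynomial of degree $k$, evaluated at $\zeta_0$, differs from $f(x)_t$ by at most $2\theta^{k+1}/(1-\theta)$. Since $1-\theta\ge e^{-1/\nu}/2$, this error is at most $\varepsilon/2$ for some $1\le k\le c_1\log(1/\varepsilon)$, with $c_1=\exp(O(\Gamma^2/\eta^2))$.

The value of the Taylor polynomial is $\sum_{m\le k}\gamma_mf^{(m)}(x)_t$, where
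$$\gamma_m=\sum_{n\le k}\zeta_0^n\,[\zeta^n]\psi(\zeta)^m .$$
The coefficients of $\psi$ are nonnegative and $\psi(\zeta_0)=1$, so $0\le\gamma_m\le1$. By (7), the signal $\sum_{m\le k}\gamma_mf^{(m)}$ belongs to $4(8r/\eta)^k\mathscr C_k$. $\square$

### B.4 Proof of Proposition 4

We may assume $\|u\|_P>0$. Let $\widehat u(x,\omega)=\sum_{t=1}^Tu(x)_te^{-i\omega t}$. Let $Q$ be the probability measure on $[0,2\pi)$ with density proportional to $\mathbb E_{x\sim P}\|\widehat u(x,\omega)\|^2$.

Extend $u$ by zero to all integer times. Then $F_\lambda u$ is the restriction to $\{1,\dots,T\}$ of a convolution with multiplier
$$m_\lambda(\omega)=\frac{1-|\lambda|}{e^{i\omega}-\lambda},$$
with the convention $m_\lambda=0$ when $|\lambda|=1$. Note that $|m_\lambda|\le1$. By Parseval's identity,
$$\|(F_\lambda-F_\mu)u\|_P\le\sigma\,\|m_\lambda-m_\mu\|_{L^2(Q)} .\tag{8}$$

The real and imaginary parts of $m_\lambda$ are ratios $p_1/p_2$, with $p_1,p_2\in\operatorname{span}\{1,\cos\omega,\sin\omega\}$ and $p_2>0$. The subgraph of such a ratio is
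$$\{(\omega,\zeta):p_1(\omega)-\zeta p_2(\omega)>0\},$$
which is a positivity set in a fixed space of dimension $6$. By Appendix A.2, each of the two classes is covered by $K_6(4/\tau)^{12}$ balls of radius $\tau/4$.

Two multipliers assigned to the same pair of balls are at distance at most $\tau/\sqrt2$. By (8), their poles cannot both belong to the separated set. The result follows with $C_0=\max(1,4^{24}K_6^2)$. $\square$

### B.5 Proof of Proposition 5

**Part (i).** We first show that every node $(u,j)$ satisfies
$$\|u\|_\infty\le1\qquad\text{and}\qquad\|u\|_P\le2^{-j}.\tag{9}$$
This is true at the root and is preserved by $u\mapsto u\otimes x$. If (9) holds at a node $(u,j)$ of depth less than $k$, then
$$\big\|(F_\lambda-F_{\pi_q(\lambda)})u\big\|_P\le2^{-j-q}\qquad\text{for }\lambda\in\Lambda,\ 0\le q\le J-j.\tag{10}$$
For $q\ge1$ this follows from the maximality of the chosen subset. For $q=0$ it follows from $F_1=0$.

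A child of the second kind therefore has $P$-norm at most $\frac13(2^{-j-q}+2^{-j-q+1})=2^{-j-q}$, and sup norm at most $2/3$. This proves (9) and the bound on $\|\Phi\|_\infty$. The bound on the remainders is (10) with $q=J-j$.

By Proposition 4 with $\sigma=2^{-j}$, a node has at most $C_0^22^{48q}$ children with increment $q$. This also holds for $q=0$, the increment that we assign to the first child. A path from the root has increments $q_1,\dots,q_m\ge0$, with $m\le k$ and sum at most $J$. The number of such sequences is
$$\sum_{m\le k}\binom{J+m}{m}\le2^{J+k+1}.$$
Each sequence corresponds to at most $C_0^{2k}2^{48J}$ nodes, which gives the bound on $|\mathscr D|$.

**Part (ii).** By the triangle inequality, it suffices to treat a word $g$ of length at most $k$.

*Rounding the poles.* For $|\lambda|,|\mu|\le1$ and $p\ge0$,
$$\big|(1-|\lambda|)\lambda^p-(1-|\mu|)\mu^p\big|\le(p+1)|\lambda-\mu| .$$
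Hence $\|(F_\lambda-F_\mu)u\|_\infty\le T^2|\lambda-\mu|\,\|u\|_\infty$. Moving the poles of $g$ to $\Lambda$, one at a time, changes $g$ by at most $k2^{-J}\le S2^{-J}$ in sup norm. We may now assume that they lie in $\Lambda$.

*Passing to tensors.* Replace each multiplication by $v^\top x_t$ with the operation $u\mapsto u\otimes x$. This produces a tensor-valued signal $G$ such that $g=\langle G,\mathbf v\rangle$. Here $\mathbf v$ is the tensor product of the vectors $v$, so $\|\mathbf v\|\le1$.

*Expanding the word.* We follow the operations of $G$ from the root and maintain a linear combination of nodes. A tensor operation replaces each node by its first child. A filter is applied to a node $(u,j)$ through the telescoping identity
$$F_\lambda u=3\sum_{q=1}^{J-j}\tfrac13\big(F_{\pi_q(\lambda)}-F_{\pi_{q-1}(\lambda)}\big)u+\big(F_\lambda-F_{\pi_{J-j}(\lambda)}\big)u .$$
We keep the children in the sum and discard the last term, which is a remainder.

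After $i$ filters, the kept terms are indexed by the sequences of $i$ positive integers with sum at most $J$. There are $\binom Ji$ of them, each with coefficient $3^i$. At the next filter, each of them produces one remainder with the same coefficient. The later operations do not increase the $P'$-norm of a discarded term. Moreover,
$$\sum_{i=0}^k3^i\binom Ji\le12^k\sum_{i=0}^J4^{-i}\binom Ji=S .$$
Thus $G$ is within $2S2^{-J}$, in $P'$-norm, of a combination of nodes whose coefficients have sum at most $S$.

Pairing this combination with $\mathbf v$ gives $\langle\Phi,\alpha\rangle$ for some $\alpha$ with $\|\alpha\|\le S$. Adding the rounding error yields the bound $3S2^{-J}$. $\square$

### B.6 Proof of Theorem 1

Take $k$ and $B$ from Proposition 3. Let $J$ be the least positive integer such that
$$3BS\,2^{-J}=3B\,12^k(5/8)^J\le\varepsilon/2 .$$
Then $J=O(k\log(8r/\eta)+\log(1/\varepsilon))$. The quantities $2^J$ and $BS$, and the bound on $|\mathscr D|$, are therefore bounded by a power of $1/\varepsilon$ whose exponent depends only on $(r,\eta,\Gamma)$.

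Let $f\in\mathscr N$. Propositions 3 and 5, with $P'=P$, give $\alpha$ with $\|\alpha\|\le BS$ and $\|f-\langle\Phi,\alpha\rangle\|_P\le\varepsilon$. Since $f$ is real, taking real parts proves (3).

Now build the dictionary from the empirical measure $P_n$. Every remainder belongs to a family that does not depend on the sample. Its members are obtained from $1$ by fewer than $k$ operations of the form $u\mapsto u\otimes x$ or $\frac13(F_\lambda-F_\mu)$, followed by one operation $F_\lambda-F_\mu$, with all poles in $\Lambda$. The family has at most $(|\Lambda|^2+1)^k$ members, each of sup norm at most $2$.

For any fixed member $e$, Hoeffding's inequality gives
$$\mathbb P\big(\|e\|_P^2>\|e\|_{P_n}^2+3\cdot4^{-J}\big)\le\exp(-n16^{-J}).$$
Suppose that
$$n\ge16^J\big(k\log(|\Lambda|^2+1)+\log(1/\varepsilon)\big).$$
By a union bound and Proposition 5(i), all remainders then have $P$-norm at most $2\cdot2^{-J}$ with probability at least $1-\varepsilon$. On this event Proposition 5(ii) applies to $P$, and (3) follows as above. The required $n$ is at most $\varepsilon^{-c_2}\log(2T)$ when $c_2$ is large enough. $\square$

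### B.7 Proof of Theorem 2

**Risk.** Apply Theorem 1 to the law of $x$ with accuracy $\varepsilon'=\varepsilon/3$, and set $R=G=(\varepsilon')^{-c_2}$. Regard the feature space as a real Hilbert space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. For each labeled sequence, the function
$$\alpha\mapsto\frac1T\sum_{t=1}^T\ell\big(f_\alpha(x)_t,z_t\big)$$
is convex. It is $G$-Lipschitz, since $\|\Phi\|_\infty\le|\mathscr D|^{1/2}\le G$. Conditionally on the dictionary, gradient descent on $m=\lceil(RG/\varepsilon')^2\rceil$ fresh sequences returns $\widehat f$ with expected risk at most
$$\inf_{\|\alpha\|\le R}\mathscr R(f_\alpha)+\varepsilon' .$$

Let $f\in\mathscr N$. The Lipschitz property of $\ell$ and the Cauchy–Schwarz inequality give $\mathscr R(f_\alpha)\le\mathscr R(f)+\|f-f_\alpha\|_P$. When (3) holds, the infimum is thus at most $\mathscr R(f)+\varepsilon'$. Otherwise, which has probability at most $\varepsilon'$, the choice $\alpha=0$ bounds it by $\mathscr R(f)+1$. Altogether, $\mathbb E\,\mathscr R(\widehat f)\le\mathscr R(f)+3\varepsilon'$.

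**Running time.** By (4), the matrices $K_u(x,x')$ of all nodes are obtained in time $O(dT^2+|\mathscr D|T^3)$ per pair of sequences. With $M=F_\lambda-F_\mu$, the distances needed at a node are given by
$$\|Mu\|_{P_n}^2=\frac1{nT}\sum_{i=1}^n\operatorname{tr}\big(MK_u(x^{(i)},x^{(i)})M^*\big).$$
There are $|\Lambda|^2=O(16^JT^8)$ of them per node.

Every iterate $\alpha$ is a real combination of the $mT$ feature vectors of the labeled sample. Predictions, norms, and projections therefore require only the kernel $\operatorname{Re}\sum_{(u,j)\in\mathscr D}K_u$. The total cost is $d\,(2T)^{O(1)}\varepsilon^{-c_3}$. $\square$

### B.8 Proof of Theorem 3

Apply Theorem 1 with $P$ the point mass at $x$ and $\varepsilon=\frac12T^{-1/(4c_2+2)}$. For every $f\in\mathscr N$, it provides $\alpha$ with $\|\alpha\|\le\varepsilon^{-c_2}$ and $\sum_t|f(x)_t-f_\alpha(x)_t|\le\varepsilon T$.

Run online gradient descent on the functions $\alpha\mapsto\ell(f_\alpha(x)_t,z_t)$, with $R=G=\varepsilon^{-c_2}$. The regret against $f$ is at most
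$$\varepsilon T+\varepsilon^{-2c_2}\sqrt T=\big(\tfrac12+4^{c_2}\big)\,T^{1-1/(4c_2+2)} .$$
The implementation is that of B.7. $\square$

### B.9 Proof of Proposition 6

Let $k=\lfloor\log_2T\rfloor$, and let $\chi(x)=\prod_{i=1}^kx_{T-D_i}$ be the unknown parity, with distinct $D_i\in\{1,\dots,T-1\}$. Consider a network with $2k$ units. For $i\le k$, unit $i$ copies the input and has delay $D_i$. The other units compute
$$y_{t,k+1}=\tfrac14h_{t,1},\qquad y_{t,k+i}=\tfrac14h_{t,i}\,y_{t,k+i-1}\quad(2\le i\le k).$$
Assumption $(A_1)$ holds with $r=2$ and $\eta=1$. Lemma 1 with $\kappa=1/2$ gives $\Gamma=6$. The output at time $T$ is $4^{-k}\chi(x)$.

Given a noisy parity example, append $x_T=0$. Let $z_T$ be its label, and let $z_t=0$ for $t<T$. Use the loss $\ell(p,z)=|z|\,|p-z|$, for $z\in\{-1,0,1\}$. Clipping a prediction to $[-1,1]$ does not increase this loss. A predictor whose last output is $p(x)\in[-1,1]$ has risk
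$$\frac1T\Big(1-\tfrac45\,\mathbb E[p(x)\chi(x)]\Big).$$

Run the learner with $\varepsilon=\frac25\,4^{-k}/T$, which is inverse polynomial in $T$. The expected correlation of its clipped last output with $\chi$ is at least $4^{-k}/2$. Correlations are at most one, so this correlation is at least $4^{-k}/4$ with probability at least $4^{-k}/4$.

Repeat the learner polynomially many times, and list the large Fourier coefficients of each output as in Appendix A.2. With high probability, one of the lists contains $\chi$. It is identified on fresh examples, since its correlation with the labels is $4/5$ and that of every other parity is zero. $\square$
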